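# Decentralized Online Convex Programming with Nearest-Neighbor Information

Claude

*Autonomous unpublished manuscript*

**Abstract—** Raginsky, Kiarashi, and Willett proved that a chain of agents facing arbitrary convex Lipschitz pairwise costs can achieve $O(\sqrt T)$ regret over $T$ rounds with a translation-invariant strategy, provided each agent sees a neighborhood of radius of order $T^{3/2}\log T$. Their proof approximates regularized dual averaging by randomized local dynamic programming. We give a short, self-contained proof that needs no approximation. When the regularizer is linearized together with the cost, the projected subgradient step can be computed exactly from nearest-neighbor data, and the analysis reduces to one convexity inequality and one scalar telescoping sum. The strategy is deterministic, remembers only the last round, and works for every radius $r\geqslant 1$.

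## I. Introduction

Suppose that $n$ agents stand in a line and that each controls one variable. In every round, each adjacent pair incurs a convex cost, which is disclosed only after all agents have acted. The team wants its cumulative cost to be close to that of the best fixed joint decision. How far along the line must an agent be able to see?

Raginsky, Kiarashi, and Willett [1] formulated this problem and showed that a radius of order $T^{3/2}\log T$, independent of $n$, suffices for $O(\sqrt T)$ regret. Their argument has three layers:

- *A centralized scheme* – regularized dual averaging [2], each step of which is a minimization coupling all $n$ variables.
- *A local approximation* – following [3], that minimization is relaxed to a Markov decision process, solved by truncated dynamic programming, and simulated with shared randomness.
- *An error analysis* – span-seminorm contraction, a total variation estimate, and strong convexity bound the resulting extra regret.

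Our contribution is the observation that the coupled minimization can be avoided. It arises because the scheme keeps the regularizer intact inside each update. We instead treat the regularizer as part of the cost and take an ordinary projected subgradient step. Each coordinate of the subgradient involves only two edges, and projection onto a cube acts on each coordinate separately. The second and third layers then disappear, and the first becomes a few lines of algebra. No hypothesis is added: the regularizer is already Lipschitz in [1], and the regret bound there already depends on its Lipschitz constant.

### A. Related work

Our tools are classical. The online projected subgradient method and its telescoping analysis are due to Zinkevich [4]. That gradient projection on a product set can be run in parallel is standard [5, Ch. 3]. The closest arguments to ours are those of Streeter and McMahan [6], who bound regret on a box by a sum of one-dimensional regrets, and Ghai *et al.* [7, Theorem 3.1], who give the corresponding reduction for agents that receive partial gradients of a common loss. Those results are not stated for the information structure of [1]. We claim no new online learning inequality, and we prove directly the one scalar estimate that we need.

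We know of no earlier proof of the theorem of [1] other than the original. Later work on coupled costs addresses different models. Raginsky and Nedić [8] consider discrete actions. Lee, Nedić, and Raginsky [9] allow general nonseparable costs, but assume Lipschitz gradients and obtain bounds that depend on the network's size and connectivity. Lin *et al.* [10] bound a competitive ratio for agents with predictions of future costs.

### B. Notation

We write $[k]=\{1,\dots,k\}$ and $\mathsf Q=[0,1]^2$. Norms and inner products are Euclidean. The map $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$ satisfies
$$|\operatorname{clip}(x)-v|\leqslant|x-v|,\qquad x\in\mathbb R,\ v\in[0,1]. \tag{1}$$
A *subgradient* of $c:\mathsf Q\to\mathbb R$ at $p\in\mathsf Q$ is a vector $s\in\mathbb R^2$ such that
$$c(p)-c(q)\leqslant\langle s,p-q\rangle\qquad\text{for all }q\in\mathsf Q. \tag{2}$$

## II. The model

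We use the model of [1]. There are agents $\mathrm A_1,\dots,\mathrm A_n$ and a known horizon $T$. In round $t\in[T]$, agent $\mathrm A_i$ chooses $u_{i,t}\in[0,1]$, and Nature chooses functions $f_{1,t},\dots,f_{n-1,t}$ from a class $\mathcal C$ of convex functions on $\mathsf Q$. With $u_t=(u_{1,t},\dots,u_{n,t})$, the team pays $f_t(u_t)+\varphi(u_t)$, where
$$f_t(v)=\frac1n\sum_{i=1}^{n-1}f_{i,t}(v_i,v_{i+1}),\qquad \varphi(v)=\frac1n\sum_{i=1}^{n-1}\varphi_i(v_i,v_{i+1}).$$
The convex regularizers $\varphi_i:\mathsf Q\to\mathbb R$ are fixed and known to everyone.

A *strategy* $\gamma=\{\gamma_{i,t}\}$ gives each decision $u_{i,t}$ as a function of the information $I_i^t$ available to $\mathrm A_i$ in round $t$. For randomization, each $\mathrm A_i$ holds independent uniform random variables $W_{i,1},\dots,W_{i,T}$, independent across agents. The *expected regret* against $f^T=(f_1,\dots,f_T)$ is
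$$\bar R_T(\gamma,f^T)=\mathbb E\sum_{t=1}^T[f_t(u_t)+\varphi(u_t)]-\inf_{v\in[0,1]^n}\sum_{t=1}^T[f_t(v)+\varphi(v)].$$

## III. Problem formulation and main result

**Definition 1.** *Under the* $r$-local information structure $\mathbf I^r$, *the state $I_i^t$ consists of the decisions $u_{j,\tau}$, the costs $f_{j,\tau}$, and the variables $W_{j,\tau}$ with $|j-i|\leqslant r$ and $\tau<t$, whenever these are defined.*

Let $\Gamma(\mathbf I^r)$ be the corresponding set of strategies. The minimax regret is
$$\bar R_T^*(\mathbf I^r,\mathcal C)=\inf_{\gamma\in\Gamma(\mathbf I^r)}\sup_{f^T}\bar R_T(\gamma,f^T).$$

**Definition 2.** *We call $\gamma\in\Gamma(\mathbf I^r)$* translation-invariant *if, in each round, agents $\mathrm A_{r+1},\dots,\mathrm A_{n-r}$ all apply the same rule to their local data.*

Here the data are indexed relative to the agent's position and include the nearby regularizers. This is also the sense in which the strategy of [1] is translation-invariant, since its inputs contain the $\varphi_j$ (see [1, Eq. (8)]). If all the $\varphi_j$ coincide, they need not be counted as data. Otherwise the convention is unavoidable, as the Appendix shows.

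**Theorem 1.** *Let $\mathcal C$ be the class of convex $L$-Lipschitz functions on $\mathsf Q$, and let each $\varphi_i$ be convex and $M_\varphi$-Lipschitz. For all integers $n\geqslant2$, $T\geqslant1$, and $r\geqslant1$, there is a deterministic translation-invariant strategy $\gamma\in\Gamma(\mathbf I^r)$ such that*
$$\bar R_T^*(\mathbf I^r,\mathcal C)\leqslant\sup_{f^T}\bar R_T(\gamma,f^T)\leqslant(L+M_\varphi)\sqrt T.$$

Theorem 1 of [1] asserts an $O(\sqrt T)$ bound for the same costs and regularizers, under the condition
$$r\geqslant\frac{3\log T+\log2}{\log\big(2T^{3/2}/(2T^{3/2}-1)\big)}.$$
The right-hand side is positive, so this condition forces $r\geqslant1$. The theorem above therefore contains that of [1].

We construct the strategy in Section IV and bound its regret in Section V.

## IV. The proposed solution

Put $c_{i,t}=f_{i,t}+\varphi_i$ and $K=L+M_\varphi$, so that each $c_{i,t}$ is convex and $K$-Lipschitz. We may assume $K>0$, since otherwise every strategy has zero regret. The following standard fact lets the two ends of an edge agree on a subgradient.

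**Lemma 1.** *A convex $K$-Lipschitz function $c:\mathsf Q\to\mathbb R$ has at each $p\in\mathsf Q$ a unique subgradient $Dc(p)$ of least norm, and $\|Dc(p)\|\leqslant K$.*

*Proof.* A convex function has a subgradient $s$ at every interior point $p$ of its domain [11, Theorem 23.4]. Taking $q=p+\varepsilon s$ in (2), for small $\varepsilon>0$, gives $\varepsilon\|s\|^2\leqslant c(q)-c(p)\leqslant K\varepsilon\|s\|$, so $\|s\|\leqslant K$. For a boundary point $p$, take interior points tending to $p$ and pass to the limit in (2) along a convergent subsequence of their subgradients. Finally, the subgradients at $p$ form a closed convex set, which has a unique point of least norm. □

The strategy $\gamma$ is as follows.

> **Nearest-Neighbor Subgradient Descent**
>
> Every agent starts at $u_{i,1}=1/2$. After round $t$, agent $\mathrm A_i$ does the following.
>
> 1. For $j=i-1$ and $j=i$, compute $(a_{j,t},b_{j,t})=Dc_{j,t}(u_{j,t},u_{j+1,t})$. Use $(0,0)$ for the missing edges $j=0$ and $j=n$.
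> 2. Set $g_{i,t}=a_{i,t}+b_{i-1,t}$.
> 3. Set $u_{i,t+1}=\operatorname{clip}(u_{i,t}-\eta g_{i,t})$, where $\eta=1/(4K\sqrt T)$.

The decision $u_{i,t+1}$ is a function of $u_{i-1,t},u_{i,t},u_{i+1,t},c_{i-1,t},c_{i,t}$ alone. Hence $\gamma\in\Gamma(\mathbf I^r)$ for every $r\geqslant1$. This function is the same for all $2\leqslant i\leqslant n-1$, so $\gamma$ is translation-invariant.

## V. Proof of Theorem 1

Fix a cost sequence $f^T$ and a comparison point $v\in[0,1]^n$.

### A. From edges to agents

Apply (2) on each edge and collect the terms belonging to each agent:
$$
\begin{aligned}
(f_t+\varphi)(u_t)-(f_t+\varphi)(v)
&\leqslant\frac1n\sum_{i=1}^{n-1}\big[a_{i,t}(u_{i,t}-v_i)+b_{i,t}(u_{i+1,t}-v_{i+1})\big]\\
&=\frac1n\sum_{i=1}^{n}g_{i,t}(u_{i,t}-v_i).
\end{aligned}\tag{3}
$$

### B. Obtaining the regret bound

Lemma 1 gives $|g_{i,t}|\leqslant2K$, so $\eta^2g_{i,t}^2\leqslant1/(4T)$. Using (1) and expanding the square,
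$$(u_{i,t+1}-v_i)^2\leqslant(u_{i,t}-v_i)^2-2\eta g_{i,t}(u_{i,t}-v_i)+\frac1{4T}.$$
Sum over $t\in[T]$. The squares telescope, the first is at most $1/4$, and the last is nonnegative. Thus, for every $i$,
$$\sum_{t=1}^Tg_{i,t}(u_{i,t}-v_i)\leqslant\frac1{2\eta}\Big(\frac14+\frac14\Big)=K\sqrt T. \tag{4}$$
Summing (3) over $t$ and applying (4) yields
$$\sum_{t=1}^T\big[(f_t+\varphi)(u_t)-(f_t+\varphi)(v)\big]\leqslant K\sqrt T.$$
Since $v$ and $f^T$ were arbitrary, the theorem follows. □

## Appendix

The two examples below concern the statement of Theorem 1. Neither is used in its proof.

**Example A.1 (radius zero does not suffice).** Let $\varphi_i=0$ and $f_{i,t}(x,y)=L|y-\sigma_i|$ for all $t$, where $\sigma_1,\dots,\sigma_{n-1}$ are independent fair bits. The decision with $v_{i+1}=\sigma_i$ costs nothing. Under $\mathbf I^0$, the information of $\mathrm A_{i+1}$ is independent of $\sigma_i$, so $\mathbb E|u_{i+1,t}-\sigma_i|=1/2$. Averaging over the bits gives
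$$\bar R_T^*(\mathbf I^0,\mathcal C)\geqslant\Big(1-\frac1n\Big)\frac{LT}{2}.$$

**Example A.2 (unequal regularizers must count as local data).** Suppose that $\mathrm A_{r+1},\dots,\mathrm A_{n-r}$ had to apply a common rule to the relatively indexed state $I_i^t$ alone. Let $f_{i,t}=0$, and let $\varphi_i(x,y)$ equal $x$ for odd $i$ and $1-x$ for even $i$. The best fixed decision again costs nothing.

By induction on $t$, for $rt<i<n-rt$ the decision $u_{i,t}$ is a function, not depending on $i$, of $(W_{i+k,\tau}:|k|\leqslant rt,\ \tau\in[T])$. In each round, therefore, all agents with $rT<i<n-rT$ have the same expected decision. For two consecutive indices $i,i+1$ in this range, the terms $\varphi_i$ and $\varphi_{i+1}$ together contribute $1/n$ to the expected cost. There are at least $n/2-rT-1$ disjoint such pairs, so the regret is at least
$$T\Big(\frac12-\frac{rT+1}{n}\Big).$$
Under this reading, no radius depending only on $T$ could give sublinear regret uniformly in $n$.
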